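# Selecting Computations in Game Trees: Monte Carlo Search at the Cost of Alpha–Beta

Claude

*Autonomous unpublished manuscript*

## Abstract

When leaf values are known exactly, alpha–beta pruning finds the best move while ignoring most of a game tree. When they must be estimated by simulation, the standard guarantees for arbitrary trees pay for every leaf. We show that the saving from pruning survives simulation noise in every game tree. Suppose the leaves have independent priors, and let $A$ be the expected cost of alpha–beta on the exact values, charging each leaf the effective sample size of its prior (one, for a uniform prior). A simple policy that does not know the priors finds an optimal move from $N$ samples, except with probability $\tilde O(d\sqrt{A/N})$, where $d$ is the depth. The tree, the move ordering and the priors may be arbitrarily irregular, and conditional independence suffices. We show that the dependence on $A$ is nearly optimal on all level-regular trees with uniform priors. We also show by counterexample that the guarantee fails by a polynomial factor in games with transpositions.

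## 1 Introduction

A game-playing program that evaluates positions by simulation must decide which position to simulate next. Hay, Russell, Tolpin and Shimony (2012) treat this as a Bayesian selection problem, following the theory of metareasoning of Russell and Wefald (1991). Their policies govern the choice among the moves at the root. Below the root they use the bandit algorithm UCT (Kocsis and Szepesvári, 2006), and they leave better sampling at those nodes as their most ambitious open problem. This paper gives a sampling rule for such nodes, with a guarantee for every tree.

Two bodies of theory bear on the question. The first assumes exact leaf values. With a perfect move ordering, alpha–beta evaluates roughly $\sqrt n$ of the $n$ leaves of a uniform tree (Knuth and Moore, 1975). With independent, identically distributed continuous values it evaluates an exponentially small fraction of them, and its growth rate is optimal (Pearl, 1982; Tarsi, 1983).

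The second assumes noisy leaves and builds on best-arm identification. Teraoka et al. (2014), Kaufmann and Koolen (2017) and Huang et al. (2017) treat trees of any depth, but their sample bounds contain a term for every leaf. Kaufmann and Koolen raise the prospect of stochastic pruning, based on a lower bound for depth two as the error probability tends to zero. More recent work considers fixed budgets (Li et al., 2026) and evaluations of two fidelities (Chen and Chen, 2026). Boige et al. (2025) note the absence of a common average-case analysis of Monte Carlo search and minimax search.

The obstacle to joining the two theories is a heavy tail. Comparing a leaf with a threshold at distance $\Delta$ takes about $\Delta^{-2}$ samples. Under a smooth prior this time exceeds $y$ with probability about $y^{-1/2}$, so its mean is infinite. Alpha–beta with a sequential test at each leaf therefore stalls at leaves that usually do not matter. Cutting these tests short is unsafe, because minimax can amplify errors at every level.

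Our policy searches depth first, but at each node it diverts a fraction $1/(d+1)$ of its samples to the later moves. A stalled leaf is abandoned as soon as some other move makes it irrelevant. The analysis rests on the meeting of two square roots. One is the exponent of the tail above. The other comes from the inequality of O'Donnell and Servedio (2007), which bounds the sensitivity of a monotone function by the square root of its evaluation cost.

The parts of the policy have precedents. Threshold tests underlie Scout (Pearl, 1980) and MTD (Plaat et al., 1996). Working near the leftmost open leaf appears in parallel game-tree search (Karp and Zhang, 1989) and in limited discrepancy search (Harvey and Ginsberg, 1995). Restarting or interleaving runs is a familiar remedy for heavy tails (Luby et al., 1993). The contribution here is the guarantee, which to our knowledge is the first to transfer the average-case cost of alpha–beta to sampled leaves in arbitrary trees.

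Section 2 states the main theorem, and Sections 3–5 describe the policy and prove it. Section 6 gives two lower bounds. The first shows near-optimality among all policies on level-regular trees. On general trees our benchmark is alpha–beta, and we do not claim Bayes optimality. The second shows that the tree structure cannot be dispensed with.

## 2 Selection in game trees

**Definition 1.** *A **sampled game tree** is a finite ordered tree of depth $d\ge1$ with $n$ leaves. Each internal node is a max node or a min node and has at least two children. The root is a max node, and its children are the **moves**. Each leaf $\ell$ has an unknown win rate $\Theta_\ell\in[0,1]$, and a **sample** of $\ell$ is an independent Bernoulli($\Theta_\ell$) draw.*

We measure win rates by their angles $\Phi_\ell=\arcsin\sqrt{\Theta_\ell}\in[0,\pi/2]$. The *value* of a node is the minimax value of the angles below it. This increasing change of scale does not affect which moves are optimal. Its advantage is that Bernoulli laws with angles $\phi$ and $\phi'$ have Bhattacharyya coefficient $\cos(\phi-\phi')$.

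Until Section 5.2, the win rates are independent under the prior.

**Definition 2.** *Let $F_\ell(t)=\Pr(\Phi_\ell\le t)$. The **weight** of leaf $\ell$ is the least $m_\ell$ such that $t\mapsto\arcsin\sqrt{F_\ell(t)}$ is $\sqrt{m_\ell}$-Lipschitz on $\mathbb R$.*

We assume that $M=\sum_\ell m_\ell$ is finite. Then the priors have no atoms, and $m_\ell\ge1$.

**Example 1** (Beta priors). The uniform prior has $F_\ell(t)=\sin^2t$, so its weight is 1. For positive integers $a,b$, the Beta$(a,b)$ prior has weight at most $m=a+b-1$. Indeed, $F_\ell(t)$ is the probability of at least $a$ successes in $m$ trials with angle $t$. Writing $\psi=\arcsin\sqrt{F_\ell}$, data processing gives $\cos(\psi(t)-\psi(t'))\ge\cos^m(t-t')$. Letting $t'\to t$ gives $|\psi'|\le\sqrt m$.

**Definition 3.** *The **alpha–beta cost** $A$ is the expected total weight of the leaves that alpha–beta evaluates when it is given exact values and examines children in the given order.*

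With uniform priors, $A$ is the expected number of leaves that alpha–beta evaluates. Throughout, $N\ge2$ is a sample budget, $L=\ln(MN)$, and $C$ denotes an absolute constant that may change from line to line.

**Theorem 4.** *There is a policy, depending only on the tree and on $N$, that takes at most $N$ samples and selects an optimal move with probability at least*
$$1-C\,d\,L^4\sqrt{A/N}.$$

So $\tilde O(d^2A)$ samples suffice for any fixed error probability. The next example shows that the weights and the square root both belong in the bound.

**Example 2** (Two leaves). Give two leaves Beta$(a,a)$ priors, so that $A\le4a$, and let $N\ge a$. With probability of order $\sqrt{a/N}$, both win rates lie in $[1/4,3/4]$ and they differ by at most $N^{-1/2}$. Exchanging two such rates changes the law of $N$ samples by a bounded Kullback–Leibler divergence. Every policy therefore errs with probability $\Omega(\sqrt{A/N})$.

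## 3 The time-sharing policy

We first decide whether the value of a tree exceeds a fixed threshold $t\in[0,\pi/2]$. A child **cuts** if its value is above $t$ and its parent is a max node, or if its value is at most $t$ and its parent is a min node.

Regard each internal node as a pair $(a,b)$. Here $a$ is the first child, and $b$ is a node of the same type as the parent that holds the remaining children. If just one child remains, $b$ is that child. Doing this recursively gives a binary tree in which every path has at most $d$ left edges.

**Definition 5.** *The **time-sharing test** with parameter $z\ge1$ sends samples down from the root, one at a time, until the root is decided or the budget runs out.*

- *A leaf with $j\ge1$ samples and empirical angle $\hat\Phi$ is decided when $|\hat\Phi-t|>\sqrt{z/j}$. It is declared high or low according to the sign of $\hat\Phi-t$.*
- *A pair is decided when either member has been declared to cut, or when both have been declared not to.*
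- *While both members of a pair $(a,b)$ are undecided, the pair repeatedly sends $d$ samples to $a$ and then one to $b$. When only one member is undecided, that member receives every sample.*

Nodes can be generated when first visited, and decided children can be removed from their lists. The bookkeeping then takes $O(d)$ amortized steps per sample.

We bound the length of a test by a function of the win rates alone. Define the **work** of a leaf by $W_\ell=\min\{(\Phi_\ell-t)^{-2},N\}$. The work of a pair $x=(a,b)$ is
$$
W_x=\begin{cases}\min\{W_a,dW_b\}&\text{if $b$ cuts}\\ W_a&\text{otherwise}\end{cases}
\;+\;
\begin{cases}\min\{W_b,W_a/d\}&\text{if $a$ cuts}\\ W_b&\text{otherwise.}\end{cases}\tag{1}
$$
In particular, $W_x\le W_a+W_b$, and $W_x\le nN\le e^L$.

Think of each leaf's samples as drawn in advance. Call a test **accurate** if, for every leaf and every $1\le j\le N$, the empirical angle after $j$ samples is within $\sqrt{z/j}$ of the true angle.

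**Lemma 6.** *For any win rates, a test with budget at most $N$ is inaccurate with probability at most $2nNe^{-z}$. In an accurate test all declarations are correct, and a node $x$ that is undecided after receiving $j$ samples satisfies $j+1\le7zW_x$.*

*Proof.* The divergence between Bernoulli laws whose angles differ by $s$ is at least $-2\ln\cos s\ge s^2$. The Chernoff bound and a union bound give the first claim. Correctness is immediate.

Consider an undecided leaf at distance $\Delta$ from $t$. It has $j\Delta^2\le4z$. Since $\Delta^2<3$, we get $j+1\le7z/\Delta^2$. Also $j+1\le7zN$.

For an undecided pair, count the samples sent to each member, including the one that would be sent next. A member is undecided just before each of its samples. By induction, the two counts are at most $7zW_a$ and $7zW_b$.

If $b$ cuts, it has been undecided throughout. If it has received $j_b$ samples, the count for $a$ is at most $d(j_b+1)\le7zdW_b$. If $a$ cuts, it has been undecided throughout, so the count for $b$ is at most $1/d$ times the count for $a$. These bounds give (1). ∎

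## 4 Upper bounds on the work

Keep $t$ fixed. For a node $x$, let $F_x$ be the distribution function of its value, and put $v_x=F_x(t)(1-F_x(t))$. For a pair $x=(a,b)$, let $q_a$ and $q_b$ be the probabilities that $a$ and $b$ do not cut. Then
$$v_a=q_a(1-q_a),\qquad v_b=q_b(1-q_b),\qquad v_x=q_aq_b(1-q_aq_b).$$

Define a cost $D$ and a sensitivity $f$ by
$$
D_\ell=m_\ell,\quad D_x=D_a+q_aD_b,\qquad\qquad
f_\ell=\sqrt{v_\ell m_\ell},\quad f_x=q_bf_a+q_af_b. \tag{2}
$$
Thus $D_x=\sum_\ell p_\ell m_\ell\ge1$, where $p_\ell$ is the probability that no left sibling along the path from $x$ to $\ell$ cuts. Write $D(t)$ for this cost at the root.

Alpha–beta evaluates a leaf exactly when, along its path, every left sibling under a max node has smaller value than every left sibling under a min node (Baudet, 1978; Pearl, 1982). This holds if none of them cuts at $t$. Hence
$$D(t)\le A\qquad\text{for every }t.\tag{3}$$

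The next lemma is a weighted form of the O'Donnell–Servedio inequality.

**Lemma 7.** *Every node satisfies $f_x\le\sqrt{v_xD_x}\le\frac12\sqrt{D_x}$. Moreover, $F_x$ is absolutely continuous, and $F_x'(t)\le2f_x$ for almost every $t$.*

*Proof.* The first inequality is an equality at leaves. For a pair, induction and Cauchy–Schwarz give
$$
f_x^2\le\Big(q_b\sqrt{v_a}\sqrt{D_a}+\sqrt{q_av_b}\sqrt{q_aD_b}\Big)^2
\le(q_b^2v_a+q_av_b)D_x=v_xD_x.
$$
At a leaf, write $F_\ell=\sin^2\psi$. Then $F_\ell'\le\sqrt{m_\ell}\sin2\psi=2f_\ell$. For a pair, $F_x'=q_bF_a'+q_aF_b'$, which is the recursion for $f$. ∎

We now come to the central estimate. Plain depth-first search pays for the heavy tail of every leaf it visits. Under time-sharing, the coefficient of the tail is only the sensitivity.

**Theorem 8.** *Let $K=4300\,d^2L^2$. For every node $x$ and every $y>0$,*
$$\mathbb E\min\{W_x,y\}\le KD_x+8f_x\sqrt y.$$

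*Proof.* Define
$$
B_\ell=4L^2m_\ell,\qquad
B_x=(1+1/d)B_a+q_a^{1-1/L}B_b+576\,dL\,D_a.
$$
Comparison with (2) shows that $B_x\ge4L^2D_x$. We prove by induction that
$$\mathbb E\min\{W_x,y\}\le B_x+8f_x\sqrt y\qquad\text{for all }y>0,\tag{4}$$
and then that $B_x\le KD_x$.

*Leaves.* Let $\psi=\arcsin\sqrt{F_\ell(t)}$ and $h=s\sqrt{m_\ell}$. By Definition 2,
$$
\Pr(|\Phi_\ell-t|\le s)\le\int_{-h}^{h}(\sin2\psi+2|u|)\,du=4f_\ell s+2m_\ell s^2.
$$
So $\Pr(W_\ell>w)\le4f_\ell w^{-1/2}+2m_\ell/w$, and this probability is zero for $w\ge N$. Integrating gives $\mathbb E\min\{W_\ell,y\}\le1+2m_\ell L+8f_\ell\sqrt y$, which implies (4).

*Pairs.* By (4) for $b$ and Markov's inequality, $\Pr(W_b>s^2)\le B_b/s^2+8f_b/s$. Bound this probability by 1 for $s\le\sqrt{B_b}$, and recall that $W_b\le e^L$. Integrating over $s$ gives
$$\mathbb E\sqrt{W_b}\le2\sqrt{B_b}+4Lf_b\le3\sqrt{B_b},\tag{5}$$
where the last step uses Lemma 7.

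From (1),
$$
\begin{aligned}
\min\{W_x,y\}\le{}&\mathbf 1[b\text{ does not cut}]\min\{W_a,y\}+\mathbf 1[a\text{ does not cut}]\min\{W_b,y\}\\
&+\big(\mathbf 1[b\text{ cuts}]+1/d\big)\min\{W_a,dW_b\}.
\end{aligned}
$$
The two subtrees are independent. The first two terms therefore have total expectation at most $q_bB_a+q_aB_b+8f_x\sqrt y$. For the third, condition on the subtree $b$ and apply (4) to $a$ with $dW_b$ in place of $y$. Its expectation is at most
$$(1-q_b+1/d)B_a+16f_a\sqrt d\;\mathbb E\sqrt{W_b}.$$
Using (5) and Lemma 7, we obtain
$$
\mathbb E\min\{W_x,y\}\le(1+1/d)B_a+q_aB_b+48\sqrt{d\,v_aD_aB_b}+8f_x\sqrt y.
$$
The third term is at most $v_aB_b/L+576\,dL\,D_a$. Also $q+q(1-q)/L\le q^{1-1/L}$ for $q\in[0,1]$. This proves (4).

*Solving the recursion.* Put $\tilde D_\ell=m_\ell$ and $\tilde D_x=\tilde D_a+q_a^{1-1/L}\tilde D_b$, so that $\tilde D_x\ge D_x$. Let $k_x\le d$ be the largest number of left edges on a path down from $x$. By induction,
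$$B_x\le(1+1/d)^{k_x}\,(4L^2+576\,dL\,k_x)\,\tilde D_x.$$
By Hölder's inequality,
$$\tilde D_x=\sum_\ell m_\ell\,p_\ell^{1-1/L}\le M^{1/L}D_x^{1-1/L}\le eD_x.$$
Hence $B_x\le580e^2d^2L^2D_x\le KD_x$. ∎

## 5 Selecting a move

A move is optimal if some threshold lies below its value and above the values of all other moves. The policy looks for such a threshold by bisection.

**Definition 9.** *The **time-sharing policy** starts from a window $I_0\subseteq(0,\pi/2]$, by default the whole interval. Let $r=\lceil\log_2N\rceil$ and $z=\ln(4rnN^2)$. Every test uses fresh samples and has budget $\lfloor N/(2r)\rfloor$. In each of at most $r$ rounds, test the root at the midpoint $t$ of the current window.*

1. *If the root remains undecided, stop.*
2. *If it is declared low, keep the lower half of the window.*
3. *If it is declared high, some move $J$ has been declared high. Test the tree with $J$ removed, at the same $t$. If that tree is declared low, **certify** $J$ and stop. Otherwise keep the upper half of the window.*

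*Select the certified move if there is one, and any move otherwise.*

By Lemma 6, all tests are accurate except with probability $1/N$. So whatever the win rates, the policy certifies a suboptimal move with probability at most $1/N$. The prior matters only for whether a certificate is found.

Let $V$ be the value of the root. In view of (3), Theorem 4 is the following result for the default window.

**Theorem 10.** *Let $A_0=\sup_{t\in I_0}D(t)$. The probability that the policy does not certify an optimal move is at most*
$$\Pr(V\notin I_0)+C\,d\,L^4\sqrt{A_0/N}.$$

The thresholds depend on the win rates, so Theorem 8 cannot be applied to them directly. We use the fact that, apart from a few exceptional thresholds, work on one move matters only when the best of the other moves is nearby.

*Proof.* Let $U_i$ be the value of move $i$ and $F_i$ its distribution function. Put $U_{-i}=\max_{j\ne i}U_j$, $F_{-i}=\prod_{j\ne i}F_j$ and $F=\prod_iF_i$. Define
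$$y=\frac N{14rz},\qquad H=KA_0+4\sqrt{A_0y}.$$
By Lemma 6, an accurate test can end undecided only if its work is at least $y$.

From (2), $\sum_iF_{-i}(t)D_i\le D(t)$ and $\sum_iF_{-i}(t)f_i=f_{\rm root}$. Theorem 8 and Lemma 7 therefore give, for each $t\in I_0$,
$$
\mathbb E\min\{W_{\rm root},y\}\le H,\qquad
\sum_iF_{-i}(t)\,\mathbb E\min\{W_i,y\}\le H.\tag{6}
$$

Except with probability $\Pr(V\notin I_0)+2/N$, all tests are accurate, $V\in I_0$, and $F(V)\ge1/N$. We bound the probability that these three events occur and no move is certified. The successive windows are then the dyadic subintervals $I_0\supset I_1\supset\cdots$ that contain $V$. We need consider only dyadic intervals $I=(l,h]$ with $F(h)\ge1/N$.

Call such an interval **steep** if $l$ is the left endpoint of $I_0$ or $F(h)>2F(l)$. Call it **crowded** if it contains the values of the two best moves. Steepness is deterministic, while crowding is an event. Put
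$$\lambda(I)=\begin{cases}1&\text{if $I$ is steep}\\ F(h)/F(l)-1&\text{otherwise.}\end{cases}$$
At any one level of the bisection, every interval under consideration except the first has $F(l)\ge1/N$ and $\lambda(I)\le\log_2(F(h)/F(l))$. Telescoping gives
$$\sum_{I\text{ at one level}}\lambda(I)\le r+1.\tag{7}$$
Also, for $s\le s'$ with $F(s)>0$,
$$\Pr(s<U_{-i}\le s')\le F_{-i}(s)\big(F(s')/F(s)-1\big).\tag{8}$$

Suppose some $I_j$ with $j\le r$ is neither steep nor crowded, and take the first such interval. Its left endpoint is the midpoint of an earlier window, and it separates the best move from all others. So a failure to certify must occur in one of three ways.

*(i) There is no such $j$.* Then $I_r$ is steep or crowded. By Lemma 7, $F$ is $\sqrt{A_0}$-Lipschitz on $I_0$. Each interval at level $r$ therefore contains $V$ with probability at most $\mu=2\sqrt{A_0}/N$. By (8), one that is not steep is crowded with probability at most
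$$
\lambda(I)\sum_i\big(F_i(h)-F_i(l)\big)F_{-i}(l)\le\lambda(I)\big(F(h)-F(l)\big)\le\lambda(I)\mu.
$$
By (7), this case has probability at most $(r+1)\mu$.

*(ii) The root test ends undecided at the midpoint $t$ of a steep or crowded interval $I$.* If $I$ is steep, the probability is at most $H/y$, by (6). If $I$ is crowded, then $U_{-i}\in I$ for every $i$. Since $W_{\rm root}\le\sum_iW_i$, failure then implies
$$y\le\sum_i\min\{W_i,y\}\,\mathbf 1[U_{-i}\in I].\tag{9}$$
The two factors in each term are independent. If $I$ is not steep, (8) gives $\Pr(U_{-i}\in I)\le\lambda(I)F_{-i}(t)$. By (6), the probability is at most $\lambda(I)H/y$ in either case.

*(iii) The second test ends undecided at the left endpoint $t$ of $I_j$.* Let $I=(l,h]$ be the earlier window with midpoint $t$. Let $h'$ be the largest point of $[t,h]$ with $F(h')\le2F(t)$. This point depends only on $I$.

Since $I_j$ is not steep, $F(t)>0$ and $V\in(t,h']$. The removed move is the best one, so each remaining move has $U_{-i}=V$. Thus (9) holds with $(t,h']$ in place of $I$. As $F(h')/F(t)-1\le\lambda(I)$, the probability for a given $I$ is again at most $\lambda(I)H/y$.

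Summing (ii) and (iii) over the $r$ levels, the total failure probability is at most
$$\Pr(V\notin I_0)+\frac{2+2(r+1)\sqrt{A_0}}N+\frac{2r(r+1)H}y.$$
Both $r$ and $z$ are at most $CL$, so $X=\sqrt{KA_0/y}$ is at most $CdL^2\sqrt{A_0/N}$. If $X>1$, the theorem is trivial. Otherwise $H/y\le2X$, and the theorem follows. ∎

### 5.1 Stopping

When samples have a price, the policy should stop early on easy instances.

**Corollary 11.** *For $N$ a power of two, there is a policy independent of the priors with error probability at most $CdL^4\sqrt{A/N}$ and expected sample count at most $CdL^4\sqrt{AN}$.*

*Proof.* Run the time-sharing policy with budgets $2,4,\dots,N$, and stop at the first certificate. In every run use $z=\ln(4r^2nN^2)$, where $r=\log_2N$. All tests are then accurate except with probability $1/N$. Since $z\le CL$ still holds, the proof of Theorem 10 shows that the run with budget $2^j$ gives no certificate with probability at most $CdL^4\sqrt{A/2^j}$. Multiplying by $2^{j+1}$ and summing over $j$ bounds the expected count. ∎

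Error probability $\delta$ thus costs $\tilde O(d^2A/\delta)$ samples on average. At a price $c$ per sample, taking $N$ of order $1/c$ makes the regret of Hay et al., opportunity loss plus sampling cost, $\tilde O(d\sqrt{cA})$.

### 5.2 Correlated leaves

Independent leaves are a poor model of real games, where nearby positions have similar values and heuristics order the moves well. Because the policy does not use the priors, its guarantee extends to such settings.

**Corollary 12.** *Suppose the win rates are independent conditionally on a random variable $S$, with conditional weights summing to at most $M$. The move ordering may depend on $S$. Then Theorem 4 holds, with $A$ the expected conditional weight of the leaves evaluated by alpha–beta.*

*Proof.* Apply Theorem 4 given $S$, and use the concavity of the square root. ∎

For instance, let $\Theta_\ell$ be conditionally Beta$(a_\ell,b_\ell)$, with positive integer parameters satisfying $a_\ell+b_\ell\le m+1$. The parameters may have any joint distribution, or be chosen by an adversary. For fixed error probability, the policy needs $\tilde O(d^2m)$ samples per leaf that alpha–beta is expected to evaluate. Any improvement in move ordering passes directly to the bound.

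## 6 Lower bounds

### 6.1 Level-regular trees

A tree is **level-regular** if all nodes at a given depth have the same type and the same number of children. That number may vary freely with the depth. In such trees the cost in Theorem 10 is unavoidable. The argument is the influence inequality of O'Donnell, Saks, Schramm and Servedio (2005), together with its equality case.

**Theorem 13.** *Consider a level-regular tree with uniform priors, and let $0<\delta\le1/4$. Let $I_0$ be the window between the $\delta$- and $(1-\delta)$-quantiles of $V$. Every policy with error probability at most $\delta/8$ samples, on average, at least $\delta A_0/(4\ln(1/\delta))$ distinct leaves.*

*Proof.* Fix $t\in I_0$. Let $u=F(t)$, let $k\ge2$ be the number of moves, and put $g_i=\mathbf 1[U_i>t]$. Let $\iota$ be the probability that redrawing a given leaf below move $i$ changes $g_i$ from 1 to 0. By symmetry, it is the same for all leaves.

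List the leaves in the order in which the policy first samples them. Replace their win rates, one at a time, by independent copies. Condition on the policy's random choices and on the original win rates and sample sequences of the leaves already replaced. This determines the next leaf, if there is one, and the current array of win rates still has the prior law. Each replacement therefore lowers some $g_i$ with probability $\iota$.

The final array has the prior law and is independent of the selected move $J$. If $T$ distinct leaves are sampled, it follows that
$$
\iota\,\mathbb ET\ge\mathbb Eg_J-\mathbb Eg_1\ge u^{1/k}-u-\delta/8\ge\sqrt u-u-\delta/8\ge\delta/4.
$$

It remains to bound $\iota$. For a general node $x$, let $\iota_\ell$ be the probability that redrawing $\ell$ takes $x$ from above $t$ to below $t$. Then $\sum_\ell p_\ell\iota_\ell=v_x$. This is clear at a leaf, and for a pair it follows from $q_bv_a+q_a^2v_b=v_x$. Applied to one move, it gives
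$$\iota D_1=v_1\le1-u^{1/k}\le\ln(1/\delta)/k.$$
Since $D(t)\le kD_1$, we get $\mathbb ET\ge\delta D(t)/(4\ln(1/\delta))$. Take the supremum over $t$. ∎

Let $N^*$ be the expected sample count of any policy with error probability $\delta/8$ on such a tree. By Theorems 10 and 13, the time-sharing policy with window $I_0$ and budget $\tilde O(d^2\delta^{-3}N^*)$ has error probability at most $3\delta$.

### 6.2 Transpositions

In many games, different move sequences reach the same position. One might expect Theorem 4 to persist, with each distinct leaf counted once in $A$. It does not, even at depth three and with independent move values. The counterexample uses the random monotone formulas of Talagrand (1996).

**Theorem 14.** *For all large $n$, there is a game of depth three with transpositions, having $2n$ distinct leaves with independent uniform win rates, in which every policy with budget $N\le n^{3/2}/\ln^3n$ errs with probability more than $10^{-4}$.*

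Exact search with a transposition table solves this game with at most $2n$ evaluations.

*Proof.* We use the original scale of win rates. Let $\kappa=1/200$ and $w=\lfloor\kappa\sqrt n\rfloor$. Draw $2^w$ independent uniform $w$-subsets $T_k$ of a set of $n$ leaves. After move 1, Max chooses a subset and Min chooses a leaf in it, so
$$U_1=\max_k\min_{i\in T_k}\Theta_i.$$
Move 2 leads to an independent copy of this construction. It suffices to bound the error averaged over the subsets, for a policy that knows them. Write $P_0$ for the resulting law. All expectations are under $P_0$.

*Planting a winning subset.* Call $T_k$ winning if all its win rates exceed $1/2$, and let $Z$ count the winning subsets. Then $\mathbb EZ=1$ and
$$\mathbb EZ^2\le1+\mathbb E\,2^{|T_1\cap T_2|}\le1+(1+w/n)^w\le1+e^{\kappa^2}<3.$$
Let $P_1$ have density $Z$ with respect to $P_0$. It is obtained by choosing $k$ uniformly and reflecting about $1/2$ every win rate in $T_k$ that is below $1/2$. This cannot decrease $U_1$, and it makes $U_1>1/2$.

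By Harris's inequality, $P_0(U_1\le1/2)\ge(1-2^{-w})^{2^w}\ge1/4$. Hence $P_0(U_1<U_2\le1/2)\ge1/32$, and $P_1(U_1>U_2)\ge1/2+1/32$. A policy with error probability $\eta$ under $P_0$ has error probability at most $\sqrt{3\eta}$ under $P_1$. Its selected move $J$ therefore satisfies
$$P_1(J=1)-P_0(J=1)\ge1/32-\eta-\sqrt{3\eta}.\tag{10}$$

*Coarse information does not locate the subset.* Put $\epsilon=4\ln n/w$. Let $\mathcal O$ consist of the subsets, everything about move 2, all distances $|\Theta_i-1/2|$, and the sign of $\Theta_i-1/2$ whenever that distance exceeds $\epsilon$. The variables $g_i=P_0(\Theta_i>1/2\mid\mathcal O)$ are independent, with mean $1/2$ and second moment $(1-\epsilon)/2$. Define
$$z_k=\prod_{i\in T_k}g_i,\qquad \bar Z=\sum_kz_k,\qquad Z_i=\sum_{k:\,i\in T_k}z_k.$$
We have $\mathbb E\bar Z=1$ and $\sum_k\mathbb Ez_k^2=(1-\epsilon)^w\le n^{-4}$. As above, $\mathbb E\bar Z^2\le n^{-4}+e^{\kappa^2}$. So $\mathbb E|\bar Z-1|\le2\kappa$ for large $n$.

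Given $g=(g_i)$, the subsets are still independent and uniform. Maclaurin's inequality gives
$$\max_i\mathbb E[Z_i\mid g]\le\frac{2w}n\Big(\frac{2\sum_jg_j}{n-1}\Big)^{w-1}.$$
The right side has expectation at most $Cw/n$, by $x\le e^{x-1}$ and Hoeffding's lemma. Also $\sum_i\mathbb E\operatorname{Var}(Z_i\mid g)\le wn^{-4}$. Together these yield
$$\mathbb E\max_iZ_i\le Cw/n.\tag{11}$$

*The samples do not locate it either.* Let $N_i$ be the expected number of samples of leaf $i$ given $\mathcal O$. For $z_k>0$, let $\tau_k$ be the total variation distance between two laws of the policy's run given $\mathcal O$: with and without conditioning on $T_k$ being winning.

That conditioning reflects only win rates in $T_k$ that lie within $\epsilon$ of $1/2$. Convexity of the divergence, its chain rule and Pinsker's inequality give $\tau_k^2\le C\epsilon^2\sum_{i\in T_k}N_i$. By Cauchy–Schwarz and (11),
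$$
\begin{aligned}
P_1(J=1)-P_0(J=1)&\le\mathbb E|\bar Z-1|+\mathbb E\sum_kz_k\tau_k\\
&\le2\kappa+\Big(C\epsilon^2N\,\mathbb E\max_iZ_i\Big)^{1/2}\\
&\le0.01+C\sqrt{\frac{N\ln^2n}{wn}}=0.01+o(1).
\end{aligned}
$$
If $\eta\le10^{-4}$, the right side of (10) exceeds $0.013$, a contradiction. ∎

## 7 Conclusion

Depth-first search with a small share of samples reserved for later moves keeps the benefit of alpha–beta pruning under simulation noise. The overhead is polynomial in the depth and in logarithms, for every tree and every move ordering, and the rule needs no knowledge of the priors.

Several questions remain. In irregular trees, exact algorithms that interleave subtrees can beat depth-first search. We do not know whether sampling always comes within polylogarithmic factors of the best such algorithm. We have not optimized the factor $dL^4$ or tested the policy in play. Finally, Theorem 14 uses exponentially many lines of play, and it would be useful to know how many transpositions a game can have before simulation becomes polynomially more expensive than exact evaluation.
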